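# THE METHOD OF SIEVES FOR THE DRIFT OF A RECURRENT SCALAR DIFFUSION: ALMOST SURE ERROR OF CONVEX SIEVES AND SHARP GROWTH CONDITIONS

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

A single sample path of a recurrent one-dimensional diffusion

$$dx_t=g(x_t)\,dt+\sigma\,dw_t \tag{1.1}$$

determines the drift $g$. Geman [10] showed how to recover $g$ on a compact interval $I$ by maximum likelihood. Following Grenander's method of sieves [11], he maximized the likelihood over the sets

$$S_m=\Big\{\sum_{j=1}^m a_j\psi_j:\ \sum_{j=1}^m|a_j|\le k_1(\log m)^{k_2}\Big\}, \tag{1.2}$$

where $\psi_1,\psi_2,\dots$ is a complete system bounded by one and $k_1,k_2>0$. Let $n$ be the time spent in $I$ up to time $t$. Geman's theorem gives almost sure $L_2$ convergence when $g$ is Lipschitz and $m=m_t$ increases to infinity with $m_t=O(n^{1-\delta})$ for some $\delta>0$. Null recurrence is allowed.

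Much has been learned since. For ergodic diffusions there are risk bounds for penalized least squares (Comte, Genon-Catalot and Rozenholc [5]), sharp adaptive estimators (Dalalyan [7]) and oracle inequalities for the Lasso (Ciołek, Marushkevych and Podolskij [4]). Van der Vaart and van Zanten [20] proved a Donsker theorem for a fixed class of functions, without entropy conditions. Beyond the ergodic case, van Zanten [21] bounded the rate of maximum likelihood in terms of entropy, and Loukianova and Loukianov [15] obtained rates for kernel estimators. Under smoothness assumptions, Delattre and Hoffmann [9] and Dalalyan and Reiß [8] proved asymptotic equivalence with Gaussian or mixed Gaussian experiments. Such equivalence compares attainable risks, and does not describe a prescribed estimator along a sample path.

We return to the question of how fast a sieve may grow. The drift need only be locally square integrable and give a recurrent process. The results differ from those just cited in two respects.

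(1) *They bound the error from both sides, almost surely, for every sieve of finite-dimensional closed convex sets.* Up to an explicit remainder, the error equals the root mean square error of the same sieve in Gaussian white noise (Theorem 1). This gives a necessary and sufficient condition for consistency whenever $\log m_t=o(n)$ and the sieve has $o(n^{3/2}/\sqrt{\log\log n})$ degrees of freedom. The last $o$ cannot be replaced by $O$ (Theorem 3).

(2) *They give the best growth condition for (1.2) that is valid for all systems $\psi_j$.* It is $\log m_t=o(n^{1/(2k_2+1)})$. For the trigonometric system with $k_2>3/2$ consistency persists further, and breaks down when $\log m_t$ reaches the order $n^{1/(2k_2-1)}$ (Theorem 2).

The proof uses a white noise on the plane of position and local time, whose construction is taken from Aïdékon, Hu and Shi [1]. With it, the stochastic integral in the likelihood becomes a conditional expectation of a Gaussian vector. Jensen's inequality, applied to a Bregman divergence, then replaces the covering argument of [10]. In the Gaussian model itself, the error of a convex least squares estimator was characterized by Chatterjee [3]. Its concentration can be deduced from the Lipschitz property of projections, as in van de Geer and Wainwright [19], and we use that device.

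## 2. STATEMENT OF MAIN RESULTS

Let $\sigma>0$ and $x_0$ be constants. We make two assumptions.

**A1.** $g$ is Borel measurable and locally square integrable.

**A2.** The function $\theta(x)=\int_0^x\exp\{-2\sigma^{-2}\int_0^z g(y)\,dy\}\,dz$ satisfies $\theta(\pm\infty)=\pm\infty$.

Then (1.1) has a weak solution, unique in law, which is nonexplosive and recurrent ([12], Section 5.5). Fix $I=[\lambda_1,\lambda_2]$ with $\lambda_1<\lambda_2$, and put

$$n=\mathcal J(t)=\int_0^t 1_I(x_s)\,ds,\qquad \eta_n=\sqrt{\frac{\log\log n}{n}},\qquad \mathcal C(dx)=\frac{dx}{\kappa\sigma^2\theta'(x)},$$

where $\kappa$ makes $\mathcal C$ a probability measure on $I$. Estimates of the following kind are classical (compare Csáki and Földes [6]). A proof is given in Section 3.

**Proposition.** *Assume A1 and A2. There is an adapted, jointly continuous process $\ell_t(x)$, $x\in I$, nondecreasing in $t$ from $0$ to $\infty$, such that for Borel $h\ge0$*

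$$\int_0^t 1_I(x_s)\,h(x_s,\ell_s(x_s))\,ds=\int_I\int_0^{\ell_t(x)}h(x,v)\,dv\,\mathcal C(dx). \tag{2.1}$$

*There is a constant $K\ge1$, depending only on $g,\sigma,I$, such that almost surely, for all large $t$,*

$$\sup_{x\in I}|\ell_t(x)/n-1|\le K\eta_n. \tag{2.2}$$

In particular, $\mathcal C$ is the limiting occupation measure used in [10]. Let $H$ be the real space $L_2(I,\mathcal C)$, with norm $\|\cdot\|$ and inner product $\langle\cdot,\cdot\rangle$. Its elements are extended by zero outside $I$, and $g$ also denotes the restriction of the drift to $I$. The likelihood is

$$f_t(\alpha)=\exp\Big\{\int_0^t\alpha(x_s)\,dx_s-\frac12\int_0^t\alpha(x_s)^2\,ds\Big\},\qquad \alpha\in H.$$

On a finite-dimensional subspace, the stochastic integral is defined by linearity from a basis.

A *convex sieve* is any nonrandom sequence $S_1,S_2,\dots$ of nonempty closed convex subsets of $H$, each contained in a finite-dimensional subspace. The sets need not be bounded or nested, and their dimensions are unrestricted. Once $\min_I\ell_t>0$, the likelihood has a unique maximizer $\hat g_{m,t}$ on each $S_m$.

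Let $\xi$ be a white noise on $H$, that is, a centered linear Gaussian process with $\mathsf E\,\xi(\alpha)\xi(\beta)=\langle\alpha,\beta\rangle$. For a number $n>0$, let $\tilde g_{m,n}$ maximize

$$\sigma n^{-1/2}\xi(\alpha)-\tfrac12\|\alpha-g\|^2$$

over $S_m$, and define

$$\rho_m(n)^2=\mathsf E\|\tilde g_{m,n}-g\|^2,\qquad d_m(n)=\sigma^{-1}n^{1/2}\,\mathsf E\,\xi(\tilde g_{m,n}).$$

Thus $d_m(n)$ is the usual number of degrees of freedom (see Meyer and Woodroofe [16]). Since projections are monotone contractions, it lies between $0$ and the dimension of the span of $S_m$. Expectations involving $\tilde g_{m,n}$ are always computed for fixed $n$, and only afterwards evaluated at $n=\mathcal J(t)$.

**Theorem 1.** *Assume A1 and A2. There is a constant $C$, depending only on $g,\sigma,I$, with the following property. For any convex sieve, almost surely, for all large $t$, and simultaneously for all $m\ge1$ and $\eta\in[\eta_n,1]$,*

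$$\Big|\,\|\hat g_{m,t}-g\|-\rho_m(n)\Big|\le C\left\{\eta\,\rho_m(n)+\sqrt{\frac{\eta\,d_m(n)+\log(m\eta^{-1}\log n)}{n}}\right\}. \tag{2.3}$$

*For any given sequence of 1-Lipschitz functions $\varphi_m:H\to\mathbb R$, the same assertion holds with $|\varphi_m(\hat g_{m,t})-\mathsf E\varphi_m(\tilde g_{m,n})|$ on the left.*

In the two corollaries and in Theorem 2, the index $m_t$ may depend on the path in any way. The conclusions hold on an event of probability one that does not depend on this choice. We write $\hat g_t=\hat g_{m_t,t}$.

**Corollary 1.** *Assume A1 and A2, and let a convex sieve satisfy*

$$\log m_t=o(n),\qquad d_{m_t}(n)=o\big(n^{3/2}/\sqrt{\log\log n}\big). \tag{2.4}$$

*Then $\|\hat g_t-g\|\to0$ if and only if $\rho_{m_t}(n)\to0$. If also $\eta_nd_{m_t}(n)+\log(m_tn)=o(n\rho_{m_t}(n)^2)$, then $\|\hat g_t-g\|/\rho_{m_t}(n)\to1$.*

**Corollary 2.** *Assume A1 and A2, and let each $S_m$ be any $m$-dimensional linear subspace of $H$. Then $\|\hat g_t-g\|\to0$ if and only if $\operatorname{dist}(g,S_{m_t})\to0$ and $m_t=o(n)$. Whenever $m_t/\log\log n\to\infty$,*

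$$\frac{\|\hat g_t-g\|^2}{\operatorname{dist}(g,S_{m_t})^2+\sigma^2m_t/n}\to1 .$$

The next theorem concerns Geman's own estimator.

**Theorem 2.** *Assume A1 and A2. Let $S_m$ be given by (1.2), where the $\psi_j$ are real, $|\psi_j|\le1$, and their span is dense in $H$. Let $m_t\to\infty$.*

*(a) We have $\|\hat g_t-g\|\to0$ provided that*

$$(\log m_t)^{2k_2+1}=o(n). \tag{2.5}$$

*(b) There is such a system, depending only on $I$ and $k_2$, for which (2.5) is also necessary, whatever $g$ may be. Its linear combinations approximate every continuous function on $I$ uniformly.*

*(c) Take the system $1,\cos2\pi y,\sin2\pi y,\cos4\pi y,\dots$, where $y=(x-\lambda_1)/(\lambda_2-\lambda_1)$, and suppose that*

$$\log m_t=o(n),\qquad (\log m_t)^{k_2+1/2}=o\big(n/\sqrt{\log\log n}\big). \tag{2.6}$$

*Then $\|\hat g_t-g\|\to0$ if and only if $(\log m_t)^{2k_2-1}=o(n)$.*

Part (a) contains the theorem of [10]. For $k_2>3/2$, the critical growth $\log m_t\asymp n^{1/(2k_2-1)}$ satisfies (2.6), so (c) locates the transition. For $k_2\le3/2$, part (c) says only that (2.6) is sufficient, and we do not locate the transition.

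Finally, the restriction on degrees of freedom in (2.4) cannot be relaxed within the class of convex sieves.

**Theorem 3.** *Let $g=0$, $\sigma=1$ and $m_t=\max(1,\lfloor n\rfloor)$. There is a convex sieve (not nested) for which*

$$d_{m_t}(n)=O\big(n^{3/2}/\sqrt{\log\log n}\big),\qquad \rho_{m_t}(n)=O(n^{-1/2}),$$

*and yet $\limsup_{t\to\infty}\|\hat g_t-g\|>0$ almost surely.*

## 3. PROOF OF THEOREM 1

Fix for now one set $S=S_m$, and a finite-dimensional subspace $V\subset H$ containing $S$ and $g$. On $V$ we identify $\xi$ with a standard Gaussian vector. Define $M_t\in V$ by $\langle M_t,\alpha\rangle=\int_0^t\alpha(x_s)\,dw_s$. By (2.1), apart from a term not involving $\alpha$,

$$\log f_t(\alpha)=\sigma\langle M_t,\alpha\rangle-\frac12\int(\alpha-g)^2\ell_t\,d\mathcal C. \tag{3.1}$$

Let $\Pi$ be the metric projection of $V$ onto $S$, and put

$$\Phi(y)=\max_{\alpha\in S}\{\langle y,\alpha\rangle-\tfrac12\|\alpha\|^2\},\qquad F(\varepsilon)=\mathsf E\,\Phi(g+\varepsilon\xi),\qquad p_\varepsilon=\Pi(g+\varepsilon\xi).$$

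The function $\Phi$ is convex, and its gradient is the 1-Lipschitz map $\Pi$. The function $F$ is convex and even, hence nondecreasing on $[0,\infty)$. For $\varepsilon=\sigma/\sqrt n$ we have $p_\varepsilon=\tilde g_{m,n}$.

We use Gaussian concentration in its usual form (see [14]). An $L$-Lipschitz function of $\xi$ has variance at most $L^2$, and exceeds its mean by more than $L\sqrt{2u}$ with probability at most $e^{-u}$.

The first of the following lemmas is the main step.

**Lemma 1.** *Let $0<a<b\le2a$, $\varepsilon_a=\sigma/\sqrt a$ and $\mu=F(\sigma\sqrt b/a)-F(\varepsilon_a)$. On the probability space of the diffusion there is a vector $Y$, distributed as $g+\varepsilon_a\xi$, with the following property. For each $u>0$, with probability at least $1-3e^{-u}$,*

$$\|\Pi(g+\sigma M_t/a)-\Pi Y\|\le2\sqrt\mu+6\varepsilon_a\sqrt u \tag{3.2}$$

*for all $t$ such that $a<\ell_t<b$ on $I$.*

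**Lemma 2.** *(a) Let $z\in V$, and let $\phi_1,\phi_2$ be positive measurable functions on $I$, bounded away from $0$ and $\infty$. If $\alpha_i$ maximizes $\langle z,\alpha\rangle-\frac12\int(\alpha-g)^2\phi_i\,d\mathcal C$ over $S$, then*

$$\|\alpha_1-\alpha_2\|\le\frac{\sup|\phi_1-\phi_2|}{\inf\phi_1}\,\|\alpha_2-g\|.$$

*(b) For $\varepsilon>0$ and $\delta\ge0$,*

$$\|p_{(1+\delta)\varepsilon}-p_\varepsilon\|\le\delta\|p_\varepsilon-g\|,$$

$$F((1+\delta)\varepsilon)-F(\varepsilon)\le\delta\varepsilon\,\mathsf E\langle\xi,p_\varepsilon\rangle+\delta^2\,\mathsf E\|p_\varepsilon-g\|^2 .$$

We first deduce the theorem from the Proposition and the lemmas. For integers $m\ge1$, $j\ge3$, $k\ge1$, apply Lemma 1 to $S_m$ with

$$q=1+2^{-j},\qquad a=q^k,\qquad b=q^{k+3},\qquad u=2\log(mjk).$$

Note that $\delta:=b/a-1\le4\cdot2^{-j}\le\frac12$. Outside an event of probability $6(mjk)^{-2}$ we have (3.2) and, by Gaussian concentration,

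$$|\varphi_m(\Pi Y)-\mathsf E\varphi_m(p_{\varepsilon_a})|\le\varepsilon_a\sqrt{2u},\qquad \|\Pi Y-g\|\le\rho_m(a)+\varepsilon_a\sqrt{2u}. \tag{3.3}$$

These probabilities are summable over all triples. By the Borel–Cantelli lemma there is almost surely a $k_0$ such that (3.2) and (3.3) hold for every triple with $k\ge k_0$.

Take $t$ so large that (2.2) holds and $32K\eta_n\le1$. Given $\eta\in[\eta_n,1]$, put $\eta'=\min(1,32K\eta)$, and choose $j$ and $k$ by

$$\eta'/16<2^{-j}\le\eta'/8,\qquad q^{k+1}\le n<q^{k+2}.$$

Since $q\le9/8$, we have $k\ge k_0$ for large $t$, uniformly in $\eta$. Since $K\eta_n\le\eta'/32<2^{-j-1}$, (2.2) gives $a<\ell_t<b$ on $I$. Moreover $j\le16/\eta$ and $k\le32\eta^{-1}\log n$. Hence

$$\delta\le C\eta,\qquad u\le C\log(m\eta^{-1}\log n). \tag{3.4}$$

Write $\varepsilon=\sigma/\sqrt n$, $\rho=\rho_m(n)$ and $d=d_m(n)$. We have $\varepsilon\le\varepsilon_a\le\sigma\sqrt b/a\le(1+\delta)\varepsilon$. Lemma 2(b) and the monotonicity of $F$ therefore give

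$$\mu\le\delta\varepsilon^2d+\delta^2\rho^2,\qquad \rho_m(a)\le(1+\delta)\rho,\qquad |\mathsf E\varphi_m(p_{\varepsilon_a})-\mathsf E\varphi_m(p_\varepsilon)|\le\delta\rho. \tag{3.5}$$

Let $\bar g=\Pi(g+\sigma M_t/a)$. This is the maximizer of (3.1) with $\ell_t$ replaced by the constant $a$. By Lemma 2(a),

$$\|\hat g_{m,t}-\bar g\|\le\delta\|\bar g-g\|\le\delta\|\bar g-\Pi Y\|+\delta\|\Pi Y-g\|.$$

Together with (3.2), (3.3) and (3.5), this yields

$$\|\hat g_{m,t}-\Pi Y\|\le C\big(\delta\rho+\varepsilon\sqrt{\delta d+u}\big).$$

By (3.3) and (3.5), a bound of the same form holds for $|\varphi_m(\hat g_{m,t})-\mathsf E\varphi_m(p_\varepsilon)|$. In view of (3.4), this is the second assertion of the theorem. For the first, take $\varphi_m(\alpha)=\|\alpha-g\|$ and use the variance bound, which gives $0\le\rho-\mathsf E\|p_\varepsilon-g\|\le\varepsilon$. ∎

Corollary 1 follows on taking $\eta=\eta_n$. In Corollary 2 we have $d_m(n)=m$ and $\rho_m(n)^2=\operatorname{dist}(g,S_m)^2+\sigma^2m/n$. Since $\log m\le\eta m+\log(1/\eta)$, the right side of (2.3) is at most

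$$C\sqrt\eta\,\rho_m(n)+C\sqrt{\log(\eta^{-2}\log n)/n}.$$

Both assertions follow by taking $\eta$ fixed and arbitrarily small.

We now supply the three deferred proofs.

**Proof of the Proposition.** The process $\theta(x_t)$ is a continuous local martingale. Its quadratic variation $\int_0^t\sigma^2\theta'(x_s)^2ds$ is strictly increasing and, by recurrence, unbounded. It is therefore a time-changed Brownian motion. Let $\Lambda_t$ be its jointly continuous local time, and put $\ell_t(x)=\kappa\Lambda_t(\theta(x))$.

By the extended occupation formula ([17], Exercise VI.1.15), the left side of (2.1) equals $\int_I\int_0^t h(x,\ell_s(x))\,d_s\ell_s(x)\,\mathcal C(dx)$. A change of variable gives (2.1). In particular, $n=\int\ell_t\,d\mathcal C$.

For $k=0,1,\dots$ let $T_k=\inf\{t:\ell_t(\lambda_1)>\kappa k\}$, and set

$$Z_k(y)=\kappa^{-1}\big(\ell_{T_k}(x)-\ell_{T_0}(x)\big),\qquad y=\theta(x)-\theta(\lambda_1)\in[0,y_0],$$

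where $y_0=\theta(\lambda_2)-\theta(\lambda_1)$. By the strong Markov property, $Z_k$ is a sum of $k$ independent, identically distributed continuous functions. By the second Ray–Knight theorem ([17], Chapter XI), $y\mapsto Z_k(y)$ is a squared Bessel process of dimension zero started at $k$. Thus it is a martingale with quadratic variation $4\int_0^yZ_k$.

Stop this martingale when $|Z_k-k|$ reaches $v$. The exponential martingale inequality gives

$$\mathsf P(\|Z_k-k\|_\infty\ge v)\le2\exp\{-v^2/(8y_0(k+v))\}.$$

Etemadi's maximal inequality for sums of independent random elements gives

$$\mathsf P\Big(\max_{k\le N}\|Z_k-k\|_\infty\ge3v\Big)\le3\max_{k\le N}\mathsf P(\|Z_k-k\|_\infty\ge v).$$

With $N=2^i$ and $v^2=32y_0N\log\log N$, these probabilities are summable in $i$. Hence almost surely $\|Z_k-k\|_\infty\le C\sqrt{k\log\log k}$ for large $k$. Now $\ell_{T_0}$ is bounded and $\ell_t$ is monotone in $t$. So, for large $k$ and $T_k\le t\le T_{k+1}$,

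$$\sup_I|\ell_t-\kappa k|\le C\sqrt{k\log\log k}.$$

The average $n$ of $\ell_t$ satisfies the same bound, and (2.2) follows. ∎

**Proof of Lemma 1.** For $v>0$ define a $V$-valued martingale $B^v_t$ by

$$\langle B^v_t,\alpha\rangle=\int_0^t\alpha(x_s)\,1\{\ell_s(x_s)\le v\}\,dw_s .$$

This is the construction of [1]. By (2.1), the quadratic variation of this integral is $\int\alpha^2\min(\ell_t,v)\,d\mathcal C$. Hence the martingale converges in $L_2$ to a limit $B^v$.

For $\alpha,\beta\in V$, the martingale $\langle B^a_t,\alpha\rangle+\langle B^b_t-B^a_t,\beta\rangle$ has the nonrandom total quadratic variation $a\|\alpha\|^2+(b-a)\|\beta\|^2$. Its complex exponential martingale is bounded, so the limit is centered normal with this variance. Therefore $B^a/\sqrt a$ and $(B^b-B^a)/\sqrt{b-a}$ are independent standard Gaussian vectors. Put

$$Y=g+\sigma B^a/a,\qquad Y'=g+\sigma B^b/a.$$

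Then $Y'=Y+\nu\xi'$, where $\xi'$ is standard Gaussian and independent of $Y$, and $\nu=\sigma\sqrt{b-a}/a\le\varepsilon_a$.

Consider the Bregman divergence

$$D(y',y)=\Phi(y')-\Phi(y)-\langle\Pi y,y'-y\rangle .$$

It equals the difference between the values of $\alpha\mapsto\langle y',\alpha\rangle-\frac12\|\alpha\|^2$ at its maximizer $\Pi y'$ and at $\Pi y$. Strong concavity therefore gives

$$\|\Pi y'-\Pi y\|^2\le2D(y',y). \tag{3.6}$$

Let $X=D(Y',Y)$. Since $\xi'$ is centered and independent of $Y$, we have $\mathsf EX=\mu$.

Let $(\mathcal F_t)$ be the underlying filtration, and let $A_t\in\mathcal F_t$ be the event that $a<\ell_t<b$ on $I$. On $A_t$, the quadratic variation of $B^a_\cdot$ is constant after time $t$, and that of $M_\cdot-B^b_\cdot$ vanishes up to time $t$. So, almost surely on $A_t$,

$$Y=g+\sigma B^a_t/a,\qquad \mathsf E[Y'\mid\mathcal F_t]=g+\sigma M_t/a.$$

The first identity shows that $Y$ agrees on $A_t$ with an $\mathcal F_t$-measurable vector. Since $D$ is convex in its first argument, (3.6) and Jensen's inequality give

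$$\|\Pi(g+\sigma M_t/a)-\Pi Y\|^2\le2\,\mathsf E[X\mid\mathcal F_t]\quad\text{almost surely on }A_t. \tag{3.7}$$

Next we bound the tail of $X$. For fixed $y$, the gradient of $z\mapsto D(y+\nu z,y)$ is $\nu(\Pi(y+\nu z)-\Pi y)$. By (3.6) its squared norm is at most $2\nu^2D(y+\nu z,y)$. Hence $\sqrt{2D(y+\nu z,y)}$ is $\nu$-Lipschitz in $z$. Similarly, the function

$$h(y)=\mathsf ED(y+\nu\xi',y)=\mathsf E\Phi(y+\nu\xi')-\Phi(y)$$

has gradient $\mathsf E[\Pi(y+\nu\xi')-\Pi y]$, whose squared norm is at most $2h(y)$. Hence $\sqrt{2h}$ is 1-Lipschitz.

Apply Gaussian concentration first to $\xi'$ given $Y$, and then to $Y$. With probability at least $1-2e^{-u}$,

$$\sqrt{2X}\le\sqrt{2h(Y)}+\varepsilon_a\sqrt{2u}\le\sqrt{2\mu}+2\varepsilon_a\sqrt{2u}.$$

Thus $\mathsf P(X>2\mu+8\varepsilon_a^2u)\le2e^{-u}$ for all $u>0$. Integration gives

$$\mathsf E\exp\{(X-2\mu)_+/(16\varepsilon_a^2)\}\le3 .$$

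By Jensen's inequality and Doob's maximal inequality, with probability at least $1-3e^{-u}$ we have $\mathsf E[X\mid\mathcal F_t]\le2\mu+16\varepsilon_a^2u$ for all rational $t$. By (3.7), this proves (3.2) at rational times. The set of times at which $a<\ell_t<b$ on $I$ is open, and $M_t$ is continuous, so (3.2) holds throughout that set. ∎

**Proof of Lemma 2.** (a) Put $h=\alpha_1-\alpha_2$. The first order conditions for the two maxima are

$$\int(\alpha_1-g)h\,\phi_1\,d\mathcal C\le\langle z,h\rangle\le\int(\alpha_2-g)h\,\phi_2\,d\mathcal C .$$

They imply $\int h^2\phi_1\,d\mathcal C\le\int(\alpha_2-g)h(\phi_2-\phi_1)\,d\mathcal C$. Now apply the Cauchy–Schwarz inequality.

(b) Put $\varepsilon'=(1+\delta)\varepsilon$. The first inequality is (a) with $z=\xi$, $\phi_1=1/\varepsilon'$ and $\phi_2=1/\varepsilon$. For the second, convexity gives

$$\Phi(g+\varepsilon'\xi)-\Phi(g+\varepsilon\xi)\le\delta\varepsilon\langle\xi,p_{\varepsilon'}\rangle,$$

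and the first order condition for $p_\varepsilon$ gives

$$\varepsilon\langle\xi,p_{\varepsilon'}-p_\varepsilon\rangle\le\langle p_\varepsilon-g,p_{\varepsilon'}-p_\varepsilon\rangle\le\delta\|p_\varepsilon-g\|^2 .$$

Combine these and take expectations. ∎

## 4. PROOFS OF THEOREMS 2 AND 3

Write $m=m_t$, $R=k_1(\log m)^{k_2}$, $\varepsilon=\sigma/\sqrt n$, $\tilde g=\tilde g_{m,n}$, $\rho=\rho_m(n)$ and $d=d_m(n)$. The density of $\mathcal C$ is absolutely continuous on $I$, and bounded away from $0$ and $\infty$.

**Proof of Theorem 2(a).** Since $\|\psi_j\|\le1$,

$$\varepsilon^2d=\varepsilon\,\mathsf E\xi(\tilde g)\le\varepsilon R\,\mathsf E\max_{j\le m}|\xi(\psi_j)|\le\varepsilon R\sqrt{2\log 2m}. \tag{4.1}$$

Under (2.5) this tends to zero, and (2.4) holds. Comparing $\tilde g$ with the point of $S_m$ nearest to $g$, we get $\rho^2\le\operatorname{dist}(g,S_m)^2+2\varepsilon^2d$. The distance tends to zero because $m\to\infty$, $R\to\infty$ and the span is dense. Corollary 1 completes the proof. ∎

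**Proof of Theorem 2(b).** For $i\ge1$ let $N_i=2^i$, $q_i=2^{\lceil2k_2i\rceil}$ and $P_i=N_iq_i$. Divide $I$ into $N_i$ equal intervals, and each of these into $q_i$ equal cells. Let $V_i$ be the space of functions constant on the cells. These spaces increase with $i$.

Let $\chi_{l,r}$ vanish outside the $l$-th interval, and let its values on the cells of that interval form the $r$-th row of a Hadamard matrix of order $q_i$. These $P_i$ functions are a basis of $V_i$, orthogonal for Lebesgue measure, and $\|\chi_{l,r}\|^2\asymp1/N_i$. The $i$-th *generation* consists of the $q_i2^{N_i}$ functions

$$\sum_{l=1}^{N_i}\pm\chi_{l,r},\qquad r=1,\dots,q_i,$$

with all choices of signs. They have modulus one and span $V_i$. Let $\psi_1,\psi_2,\dots$ list the generations in order. This system has the required approximation property.

For large $m$, let $i$ be the last generation wholly contained in $\psi_1,\dots,\psi_m$. Then

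$$S_m\subset V_{i+1},\qquad \log m\asymp N_i,\qquad R\asymp\sqrt{q_i},\qquad P_{i+1}\asymp P_i\asymp(\log m)^{2k_2+1}.$$

Let $Q_i$ be the set of all functions $c_0q_i^{-1/2}\sum_{l,r}\pm\chi_{l,r}$. Each is a combination of members of generation $i$ with total coefficient weight $c_0\sqrt{q_i}$, and each has norm at most $Cc_0$. Fix $c_0>0$ so small that $Q_i\subset\frac12S_m$ and these norms are at most one. Then

$$\varphi_i(\alpha)=\max_{\beta\in Q_i}\langle\alpha-g,\beta\rangle$$

is 1-Lipschitz. Put $\omega=\sqrt{P_i/n}$. The expectation of $\varphi_i$ at the white noise estimator on $V_{i+1}$ is

$$\varepsilon\,\mathsf E\max_{\beta\in Q_i}\xi(\beta)=\varepsilon c_0q_i^{-1/2}\sqrt{2/\pi}\,\sum_{l,r}\|\chi_{l,r}\|\ge c_1\omega$$

for a constant $c_1>0$.

Suppose that $\|\hat g_t-g\|\to0$ but (2.5) fails. Then $\omega$ is bounded away from zero along a sequence of times tending to infinity, and we restrict attention to these times. Apply Theorem 1 to the linear sieve $(V_{i+1})_{i\ge1}$ and the functions $\varphi_i$. For fixed $\eta$, the right side of (2.3) for this sieve is eventually at most $C\sqrt\eta\,\omega$, with $C$ independent of $\eta$.

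Let $v$ maximize $f_t$ on $V_{i+1}$. Taking $\eta$ small, we find that eventually

$$\|v-g\|\le C\omega,\qquad \langle v-g,\beta\rangle\ge c_1\omega/2\quad\text{for some }\beta\in Q_i. \tag{4.2}$$

Choose $\gamma_m\in\frac12S_m$ with $\gamma_m\to g$ in $H$. Then $\gamma_m+\beta\in S_m$. By (3.1), $\hat g_t$ is the projection of $v$ onto $S_m$ in $L_2(\ell_t\,d\mathcal C)$, so

$$\frac1n\int(v-\hat g_t)(\gamma_m+\beta-\hat g_t)\,\ell_t\,d\mathcal C\le0 .$$

By (2.2) and (4.2), the left side is $\langle v-g,\beta\rangle+o(\omega)$, which is eventually positive. This is a contradiction. ∎

**Proof of Theorem 2(c).** By (4.1), condition (2.6) implies (2.4). By Corollary 1, it suffices to show that $\rho\to0$ if and only if

$$\zeta:=\varepsilon R/\sqrt{\log m}\to0 .$$

For orthonormal systems, the order of the Gaussian risk on an $\ell_1$ ball is given by Shang [18]. Our system is not in general orthogonal in $H$, so we argue directly.

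Let $G_j=\xi(\psi_j)$. We have $\|\sum a_j\psi_j\|^2\asymp\sum a_j^2$, and the density of $\mathcal C$ has Fourier coefficients $O(1/l)$ at frequency $l$. Consequently $\operatorname{Var}G_j=\frac12+O(1/j)$. For cosines whose frequencies differ by $h\ge1$, the correlation of the corresponding variables is at most $\min(1-c,C/h)$, where $c>0$. It is therefore at most $L/(L+h)$ for a large constant $L$.

For fixed $r\in(0,1]$ put $k=\lceil R^2/r^2\rceil$ and $N=\lfloor m/(5k)\rfloor$, and define $v_r>0$ by $mv_r^{-1}e^{-v_r^2}=k$. In what follows, constants do not depend on $r$, and each estimate holds once $t$ is large enough, depending on $r$. Taking logarithms, we obtain

$$v_r=\sqrt{\log N}-\frac{\log\log N}{4\sqrt{\log N}}+\frac{O(1)}{\sqrt{\log m}},\qquad v_1-v_r=\frac{\log(1/r)+o(1)}{\sqrt{\log m}}. \tag{4.3}$$

We need two estimates. The first is

$$\sum_{j\le m}\mathsf E(|G_j|-v_r)_+^2\le Ck/\log m. \tag{4.4}$$

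Indeed, each term is at most $Cv_r^{-3}\exp\{-v_r^2/(2\operatorname{Var}G_j)\}$. For $j\ge\log m$ this is at most $Cv_r^{-3}e^{-v_r^2}$. The remaining terms have $\operatorname{Var}G_j\le1$, and contribute at most $m^{-1/2+o(1)}$.

The second is that there is a random average $\beta_r$ of $k$ distinct functions among $\psi_1,\dots,\psi_m$ such that

$$\|\beta_r\|\le Cr/R,\qquad \mathsf E\xi(\beta_r)\ge v_r-C/\sqrt{\log m}. \tag{4.5}$$

To construct it, take $k$ disjoint blocks of $N$ consecutive frequencies in $[m/4,m/2]$. In each block select the cosine with the largest $G_j$. The bound on the norm is immediate.

By Slepian's inequality, the maximum of the standardized variables in a block is stochastically at least the maximum $W_N$ of $N$ consecutive terms of a standard stationary Gaussian sequence with correlations $L/(L+h)$. Such a sequence exists because $L/(L+h)=\int_0^\infty e^{-y}e^{-yh/L}dy$. Berman's theorem [2] applies whenever the correlations are $o(1/\log h)$, and states that

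$$\sqrt{2\log N}\,\Big(W_N-\sqrt{2\log N}+\frac{\log\log N}{2\sqrt{2\log N}}\Big)$$

converges in law. By (4.3), the median of $W_N$ is therefore at least $\sqrt2\,v_r-C/\sqrt{\log m}$. The mean of a convex function of a Gaussian vector is at least its median (Kwapień [13]), so $\mathsf EW_N$ obeys the same bound. Within the blocks, the standard deviations are $2^{-1/2}+O(1/m)$. This proves (4.5).

Now fix $r,r'\in(0,1]$ and a trigonometric polynomial $\gamma$ with $\|\gamma-g\|\le r$. Let $A$ be the sum of the moduli of its coefficients. Since $\log m=o(n)$, both $\varepsilon Av_r$ and $\varepsilon Av_{r'}$ tend to zero. For large $m$, the function $\gamma+(R-A)\beta_{r'}$ belongs to $S_m$. Comparing it with the maximizer $\tilde g$ and using (4.5), we get

$$\varepsilon\,\mathsf E\xi(\tilde g)-\tfrac12\rho^2\ge\varepsilon Rv_{r'}-C\zeta-C(r^2+r'^2)-o(1).$$

On the other hand, the coefficients of $\tilde g-\gamma$ have total weight at most $R+A$, so

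$$\xi(\tilde g-\gamma)\le(R+A)v_r+C\|\tilde g-\gamma\|\Big(\sum_{j\le m}(|G_j|-v_r)_+^2\Big)^{1/2}.$$

By (4.4) and the Cauchy–Schwarz inequality, $\varepsilon\,\mathsf E\xi(\tilde g)\le\varepsilon Rv_r+C\zeta(1+\rho/r)+o(1)$. Hence

$$\tfrac12\rho^2\le\varepsilon R(v_r-v_{r'})+C\zeta(1+\rho/r)+C(r^2+r'^2)+o(1). \tag{4.6}$$

If $\zeta\to0$, take $r'=r$. Then $\limsup\rho^2\le Cr^2$ for every $r$, so $\rho\to0$. If $\rho\to0$, take $r'=1$. Then (4.3) and (4.6) give

$$\zeta\,\big(\log(1/r)-C-o(1)\big)\le2C+o(1).$$

Since $r$ can be arbitrarily small, $\zeta\to0$. ∎

**Proof of Theorem 3.** Here $\mathcal C$ is uniform. Divide $I$ into three equal intervals $I_0,I_1,I_2$, and let $e=\sqrt3\,1_{I_0}$. For $m\ge3$ put

$$N=m^4,\qquad r=\frac1{m\sqrt{\log\log m}}.$$

For $i=1,2$, let $U_i$ be the space of functions supported on $I_i$ and constant on each of $N$ equal cells of $I_i$. Take $S_1=S_2=\{0\}$ and

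$$S_m=\{pe+\alpha_1+\alpha_2:\ 0\le p\le1,\ \alpha_i\in U_i,\ \|\alpha_1\|\le(1-p)r,\ \|\alpha_2\|\le pr\}.$$

This set is compact and convex.

Both estimators maximize a function $\langle z,\alpha\rangle-\frac12\int\alpha^2\phi\,d\mathcal C$. In white noise $(z,\phi)=(\sqrt n\,\xi,n)$, and for the diffusion $(z,\phi)=(M_t,\ell_t)$. Let $z_i$ be the component of $z$ in $U_i$, and put

$$T=r(\|z_2\|-\|z_1\|)+\langle z,e\rangle,\qquad \nu=\int e^2\phi\,d\mathcal C\sim n.$$

Maximizing over $\alpha_1,\alpha_2$ for fixed $p$ gives $r\|z_1\|+pT-\frac12\nu p^2+O(nr^2)$. By strong concavity of the quadratic, the maximizing $p$ satisfies

$$p=\min(1,T_+/\nu)+O(r). \tag{4.7}$$

The norm of the estimator lies between $p$ and $p+r$.

In white noise, $T$ has mean zero and variance at most $n(1+2r^2)$. Hence $\rho=O(n^{-1/2})$. Also

$$d\le\sqrt n\,(1+r\sqrt{2N})=O\big(n^{3/2}/\sqrt{\log\log n}\big).$$

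For the diffusion, let $\bar\ell_i$ be the average of $\ell_t$ over $I_i$. In the basis of normalized cell indicators, the coordinates of $z_i$ are orthogonal local martingales. Their quadratic variations are the cell averages of $\ell_t$. Stop them at the time $\tau_m$ when $\max_I\ell_t$ reaches $2m$. By Doob's inequality, the maximal square of each stopped coordinate has expectation at most $8m$.

By Itô's formula, the stopped process $\|z_i\|^2-N\bar\ell_i$ is then a martingale with second moment at most $4N\cdot8m\cdot2m$. Therefore

$$\mathsf P\Big(\sup_{t\le\tau_m}\big|\,\|z_i\|^2-N\bar\ell_i\big|>N\Big)\le64m^{-2}.$$

By the Borel–Cantelli lemma and (2.2), almost surely $\|z_i\|^2=N(\bar\ell_i+O(1))$ for $m=m_t$ and large $t$. The strong law for martingales gives $\langle M_t,e\rangle=o(n)$. Since $r\sqrt N\sim n/\sqrt{\log\log n}$, it follows that

$$\frac T\nu=\frac{\bar\ell_2-\bar\ell_1}{(2+o(1))\sqrt{n\log\log n}}+o(1).$$

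Consider the times $T_k$ in the proof of the Proposition, at which $n\sim\kappa k$. Along them, $\bar\ell_2-\bar\ell_1$ is a random walk. Its increments are centered and have finite positive variance, because $Z_1$ has constant mean and covariance $4\min(y,y')$. The Hartman–Wintner law of the iterated logarithm gives $\limsup T/\nu>0$ almost surely. The theorem now follows from (4.7). ∎

## REFERENCES

[1] E. Aïdékon – Y. Hu – Z. Shi, An infinite-dimensional representation of the Ray–Knight theorems, arXiv:2012.01761.

[2] S.M. Berman, Limit theorems for the maximum term in stationary sequences, *Ann. Math. Statist.*, 35 (1964), 502–516.

[3] S. Chatterjee, A new perspective on least squares under convex constraint, *Ann. Statist.*, 42 (2014), 2340–2381.

[4] G. Ciołek – D. Marushkevych – M. Podolskij, On Lasso estimator for the drift function in diffusion models, arXiv:2209.05974.

[5] F. Comte – V. Genon-Catalot – Y. Rozenholc, Penalized nonparametric mean square estimation of the coefficients of diffusion processes, *Bernoulli*, 13 (2007), 514–543.

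[6] E. Csáki – A. Földes, A note on the stability of the local time of a Wiener process, *Stochastic Process. Appl.*, 25 (1987), 203–213.

[7] A. Dalalyan, Sharp adaptive estimation of the drift function for ergodic diffusions, *Ann. Statist.*, 33 (2005), 2507–2528.

[8] A. Dalalyan – M. Reiß, Asymptotic statistical equivalence for scalar ergodic diffusions, *Probab. Theory Related Fields*, 134 (2006), 248–282.

[9] S. Delattre – M. Hoffmann, Asymptotic equivalence for a null recurrent diffusion, *Bernoulli*, 8 (2002), 139–174.

[10] S. Geman, An application of the method of sieves: functional estimator for the drift of a diffusion, *Colloq. Math. Soc. János Bolyai*, 32, Nonparametric Statistical Inference, Budapest, 1980.

[11] U. Grenander, *Abstract inference*, Wiley, New York, 1981.

[12] I. Karatzas – S.E. Shreve, *Brownian motion and stochastic calculus*, 2nd ed., Springer, New York, 1991.

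[13] S. Kwapień, A remark on the median and the expectation of convex functions of Gaussian vectors, *Probability in Banach Spaces 9*, Birkhäuser, Boston, 1994, 271–272.

[14] M. Ledoux, *The concentration of measure phenomenon*, Amer. Math. Soc., Providence, 2001.

[15] D. Loukianova – O. Loukianov, Uniform deterministic equivalent of additive functionals and non-parametric drift estimation for one-dimensional recurrent diffusions, arXiv:0808.3069.

[16] M. Meyer – M. Woodroofe, On the degrees of freedom in shape-restricted regression, *Ann. Statist.*, 28 (2000), 1083–1104.

[17] D. Revuz – M. Yor, *Continuous martingales and Brownian motion*, 3rd ed., Springer, Berlin, 1999.

[18] Z. Shang, On the instance-specific sharp rates for constrained least squares estimators in the sequence model, arXiv:2611.11959.

[19] S. van de Geer – M.J. Wainwright, On concentration for (regularized) empirical risk minimization, *Sankhyā A*, 79 (2017), 159–200.

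[20] A. van der Vaart – H. van Zanten, Donsker theorems for diffusions: necessary and sufficient conditions, *Ann. Probab.*, 33 (2005), 1422–1451.

[21] H. van Zanten, On the rate of convergence of the maximum likelihood estimator in Brownian semimartingale models, *Bernoulli*, 11 (2005), 643–664.
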